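# Optimal Values of Convex Stochastic Programs and Pointwise Integration Errors

Claude

*Autonomous unpublished manuscript*

**Summary.** Error bounds for Monte Carlo, for randomized quasi-Monte Carlo and for averages of dependent data concern one integral at a time, whereas the optimal value of a stochastic program depends on a continuum of integrals. We prove that, for convex programs, the first kind of bound implies the second with no loss in the rate. Consider a real-valued convex program with $p$ decision variables and finite optimal value, approximated by any random quadrature with nonnegative weights. If the $L^q$ error at each fixed decision is at most $r$, for some $q>1$, then the mean error of the optimal value is at most $C_q\,p\,r$. No Lipschitz bound, compactness, independence or uniform convergence is required, and no estimator can improve on the order $p$. For bounded feasible sets, we also obtain a decision whose optimality gap is, with prescribed probability, of order $p^{1+1/q}r$ up to a logarithm of $p$. An application gives rates for programs built from real data under a second-moment condition on partial sums.

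## 1 Introduction

A stochastic program asks for

$$v=\inf_{x\in\mathbf X}F(x),\qquad F(x)=\int g(y,x)\,\mathbb P(dy),\tag{1}$$

where $\mathbf X\subset\mathbb R^p$. In computations, $F$ is replaced by a finite sum

$$G(x)=\sum_{i=1}^n w^i\,g(Y_i,x),\tag{2}$$

whose nodes are simulated, supplied by a quadrature rule, or observed. Choirat, Hess and Seri [5] proved a single epi-convergence theorem for all these schemes; see [6, 19] for later work. Their result is qualitative. Yet one scheme is preferred to another because of its rate, and the rates available for random schemes usually take the form

$$\mathbf E\,|G(x)-F(x)|^q\le r^q\qquad\text{for each fixed }x\in\mathbf X.\tag{3}$$

This is the case, for instance, in the study of two-stage programs in [11].

We ask whether (3) alone controls the solution of (1). Without convexity it does not, since $G$ may have a narrow dip at a random place. With convexity, the passage from pointwise convergence to epi-convergence is classical (see [14]). Our main result is the quantitative statement

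$$\mathbf E\,\Big|\inf_{\mathbf X}G-\inf_{\mathbf X}F\Big|\le C_q\,p\,r\tag{4}$$

for real-valued convex functions with $v$ finite and $q>1$. The order $p$ is optimal.

Earlier rates in Stochastic Programming mostly follow one of two routes. The first bounds $\sup|G-F|$ using Lipschitz continuity, together with independence or exponential tails (see [12, 21]). Under (3) with $q=2$ and a Lipschitz bound, a covering argument only gives the order $r^{2/(p+2)}$. Without a Lipschitz bound, $\sup|G-F|$ need not be small at all. The second route uses assumptions on subgradients (see [10, 17]). In recourse problems subgradients are discontinuous in $y$, so that quasi-Monte Carlo rules may integrate them more slowly than the costs themselves.

The closest results that we know come from bandit optimization. Bubeck and Eldan [3] and Lattimore [16] constructed measures that detect when a convex function goes below the minimum of another one. For bounded Lipschitz functions on a convex body and $q=2$, the estimates of [16] lead to a version of (4) with $p^2$ and logarithmic factors. The obstruction of order $p$ appears in that setting in [1], and our extremal example is of the same type. Averaging tangent planes and integrating by parts is also a familiar device there. Our contribution to the method is Lemma 1, which builds the averaging measure from the distribution of the approximate minimizers.

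Section 2 fixes the terminology. Section 3 states the results and illustrates them with examples, and Section 4 treats dependent data. Section 5 contains the proofs. The geometric tools are collected in Appendix A.

## 2 Preliminaries on Random Convex Functions

Throughout, $\mathbf X\subset\mathbb R^p$ is convex and $p\ge1$. Passing to the affine hull, we suppose that $\mathbf X$ has nonempty interior. The symbols $\Pr$ and $\mathbf E$ refer to a probability space $\Omega$ carrying the approximation. The letter $C$ denotes absolute constants and $C_q$ denotes constants depending only on $q$. Their values may change from line to line.

A *random convex function* is a map $G:\Omega\times\mathbf X\to\mathbb R$ that is measurable in $\omega$ and convex in $x$. A convex function is locally Lipschitz on $\operatorname{int}\mathbf X$, and it has the same infimum on $\operatorname{int}\mathbf X$ as on $\mathbf X$. Hence $G$ is jointly measurable on $\Omega\times\operatorname{int}\mathbf X$, and

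$$\inf_{\mathbf X}G=\inf_{j\ge1}G(z_j)\tag{5}$$

for every dense sequence $(z_j)$ in $\operatorname{int}\mathbf X$.

Given $z_1,\dots,z_N\in\operatorname{int}\mathbf X$, let $K\subset\mathbb R^{p+1}$ be the convex cone generated by the vectors $(1,z_j)$. We write $\tau(w)$ for the first coordinate of $w\in K$. The *perspective* of a convex function $f:\mathbf X\to\mathbb R$ is defined on $K$ by

$$\hat f(\tau,x)=\tau f(x/\tau),\qquad \hat f(0)=0.$$

It is sublinear. It is also Lipschitz, because $f$ is Lipschitz on the convex hull of the $z_j$. Working in the linear span of $K$, we therefore have, for almost every $w\in K$,

$$\partial_u\hat f(w)\le\hat f(u)\quad(u\in K),\qquad \partial_w\hat f(w)=\hat f(w),\tag{6}$$

where $\partial_u$ is the derivative along $u$. The second relation is Euler's identity.

## 3 Main Results

We use two hypotheses.

**Hypothesis 1:** $F:\mathbf X\to\mathbb R$ is convex, $v=\inf_{\mathbf X}F$ is finite, and $G$ is a random convex function on $\mathbf X$.

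**Hypothesis 2:** There are $q\in(1,\infty)$ and $r>0$ such that (3) holds.

The convexity requirements hold for (1) and (2) when $g(y,\cdot)$ is real-valued and convex and the weights are nonnegative. Nodes and weights may be random and arbitrarily dependent, and $G$ may be biased.

*Example 1.* (Monte Carlo) Let the $Y_i$ be independent with law $\mathbb P$, and let $w^i=1/n$. Suppose that $\int|g(y,x)-F(x)|^q\,\mathbb P(dy)\le\sigma^q$ for all $x$, where $1<q\le2$. By [23], Hypothesis 2 holds with $r=2\sigma n^{1/q-1}$.

*Example 2.* (Stratified sampling) Let $\mathbb P$ be uniform on $[0,1]^D$. Divide the cube into $n$ equal subcubes, and draw one uniform point independently in each. The Poincaré inequality on the subcubes gives Hypothesis 2 with $q=2$ and

$$r=n^{-1/2-1/D}\sup_x\|\nabla_y g(\cdot,x)\|_{L^2}.$$

*Example 3.* (Randomized quasi-Monte Carlo) Suppose that the functions $g(\cdot,x)$ form a bounded subset of $C^{D+1}([0,1]^D)$. For scrambled nets with fixed base and quality parameter, Owen's variance bound [20] gives Hypothesis 2 with $q=2$ and $r=O\big(n^{-3/2}(\log n)^{(D-1)/2}\big)$.

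The main theorem transfers each of these rates to the optimal value.

**Theorem 1.** *Under Hypotheses 1 and 2, for every $t>0$,*

$$\Pr\Big(\big|\inf_{\mathbf X}G-v\big|>t\Big)\le\Big(\frac{C_q\,p\,r}{t}\Big)^q.$$

*In particular, (4) holds.*

*Remark 1.* The same convex function $c:\mathbf X\to(-\infty,+\infty]$ can be added to $F$ and $G$, provided that $\inf(F+c)$ is finite: apply the theorem on the domain of $c$. Indicators of balls give the local infima that define epi-limits. The choice $c=k|\cdot-x|$ gives the Lipschitz approximations of $G$ and $F$ used in [5]. Each of these quantities is thus approximated with mean error at most $C_qpr$, whatever the ball, the point $x$ or the order $k$.

*Remark 2.* A single Monte Carlo draw gives a bound on the expected value of perfect information of a real-valued convex program with finite value:

$$0\le\inf_x\mathbf Eg(Y,x)-\mathbf E\inf_x g(Y,x)\le C\,p\,\sup_x\sqrt{\operatorname{Var}g(Y,x)}.$$

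Theorem 1 is sharp in its dependence on $p$ and in its dependence on $t$.

**Proposition 1.** *For every $q>1$ there is a number $r_q$ such that the following statements hold, all pairs $(F,G)$ being subject to Hypotheses 1 and 2 with $r=r_q$.*

- *(i) For every $p$, there is a pair on a ball of $\mathbb R^p$ with $\mathbf EG=F$ and $\inf G\le v-(p-3)$ surely.*
- *(ii) Let $p\ge6$, and consider any rule, possibly randomized, that computes from $G$ an estimate of $v$ or a decision. For some pair on that ball, its error or its optimality gap is at least $p/2$ with probability at least $1/2$.*
- *(iii) For $p=1$, there is a pair with $\Pr(\inf G<v-t)\ge t^{-q}$ for all $t\ge1$.*

We turn to decisions. Exact minimizers of $G$ can be poor, as the following variant of a construction of Feldman [7] shows.

*Example 4.* On the unit disc, let

$$F(x)=\varepsilon^{-1}\sup_{|y|=1}\big(\langle y,x\rangle-1+\varepsilon\big)_+.$$

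Let $u$ be uniform on the unit circle. Define $G$ by restricting the supremum to $\langle y,u\rangle\le1-\varepsilon$ and then subtracting $\varepsilon\langle u,x\rangle$. For fixed $x$, the error is at most $1+\varepsilon$, and it exceeds $\varepsilon$ with probability $O(\sqrt\varepsilon)$. Thus $r\to0$ as $\varepsilon\to0$. However, the only minimizer of $G$ is $u$, and $F(u)=v+1$. Note also that $\sup|G-F|\ge1$.

The remedy is to take the centre of a set of approximate minimizers.

**Theorem 2.** *Suppose that Hypotheses 1 and 2 hold and that $\mathbf X$ is bounded. Let $\eta>0$, let $U$ be uniform on $[1,2]$ and independent of $G$, and let $\hat x$ be the centroid of $\{x\in\mathbf X:G(x)\le\inf G+U\eta\}$. Then*

$$\Pr\big(F(\hat x)>v+3\eta\big)\le C_q\,p\sqrt{\log(p+1)}\,\Big(\frac{p\,r}{\eta}\Big)^q.$$

When $r$ is known, a single run of the scheme therefore yields a gap of order $p^{1+1/q}r$, up to a logarithm of $p$, with prescribed probability. Proposition 1 gives the lower bound $pr$. We do not know the exact power of $p$ for decisions.

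If the scheme can be run independently several times, the factor $p$ can be traded for replications. This last result is a simple use of the sampling-and-discarding argument of Campi and Garatti [4].

**Proposition 2.** *Suppose that Hypotheses 1 and 2 hold, that $\mathbf X$ is compact and that $G$ is lower semi-continuous. Let $G_1,\dots,G_m$ be independent copies of $G$, where $m\ge C(p+\log(1/\delta))$ and $0<\delta<1$. For a nonempty $I\subset\{1,\dots,m\}$, let $t_I$ be the minimum of $\max_{i\in I}G_i$ and let $x_I$ be its minimizer of least norm. Choose $I$ to minimize $t_I$ subject to $|I|\ge m/2$. Then $F(x_I)\le v+19r$ with probability at least $1-\delta$.*

## 4 An Application to Real Data

In [5], real data are modelled as an asymptotically mean stationary sequence with ergodic stationary mean $\mathbb P$. This ensures consistency, but the ergodic theorem carries no rate. Rates for dependent observations are usually derived from mixing conditions, which restrict the whole law of the process. By Theorem 1, it is enough to control the second moments of the costs. Put

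$$G_n(x)=\frac1n\sum_{i=1}^ng(Y_i,x),\qquad v_n=\inf_{\mathbf X}G_n.$$

**Hypothesis 2':** There are $\sigma>0$ and $\alpha\in[1,2)$ such that, for all $x\in\mathbf X$ and all integers $0\le a<b$,

$$\mathbf E\Big(\sum_{i=a+1}^b\big(g(Y_i,x)-F(x)\big)\Big)^2\le\sigma^2(b-a)^\alpha.$$

This holds with $\alpha=1$ if the sums $\sum_j|\operatorname{Cov}(g(Y_i,x),g(Y_j,x))|$ and the partial sums of the biases $\mathbf Eg(Y_i,x)-F(x)$ are uniformly bounded. Seasonal effects and summable transients are therefore allowed. Exponents $\alpha>1$ cover long memory.

**Corollary 1.** *Let $g(y,\cdot)$ and $F$ be real-valued and convex, with $v$ finite, and suppose that Hypothesis 2' holds. Then*

$$\mathbf E|v_n-v|\le C\,p\,\sigma\,n^{\alpha/2-1}.$$

*Moreover, for every $\gamma>3/2$, almost surely*

$$|v_n-v|=o\big(n^{\alpha/2-1}(\log n)^\gamma\big).$$

If $\mathbf X$ is bounded, Theorem 2 also applies, with $q=2$ and $r=\sigma n^{\alpha/2-1}$. It needs only the one observed trajectory.

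## 5 Proofs

To prove Theorem 1, we form random positive combinations of the points at which $G$ may be low. The derivative of $\hat G$ along its own low point is negative. By Euler's identity, the corresponding derivatives of $\hat F$ have a nonnegative weighted average. The following lemma converts this discrepancy between derivatives into a discrepancy between values, at a cost proportional to the dimension.

**Lemma 1.** *Let $E$ be a Euclidean space of dimension $d$. Let $u_1,\dots,u_N$ be unit vectors and $\pi_1,\dots,\pi_N$ be positive weights with sum one, such that*

$$\sum_j\pi_j\,u_ju_j^{\top}=\frac1d\,\mathrm{Id}.\tag{7}$$

*There are an absolutely continuous probability $\mu$ on $E$ and smooth functions $a_j>0$ and $s_j$ on $E$ such that $W=\sum_j\pi_ja_ju_j$ is a local diffeomorphism and the following properties hold for every $j$.*

- *(a) One has $\int a_j\,d\mu\ge1$. For every finite $k\ge1$, one has $\|a_j\|_k\le C_k$ and $\|s_j\|_k\le C_k\,d$, the norms being those of $L^k(\mu)$.*
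- *(b) For every Lipschitz function $f:E\to\mathbb R$,*

$$\int a_j\,(\partial_{u_j}f)(W)\,d\mu=\int s_j\,f(W)\,d\mu.$$

*Proof. Step 1: construction.* For $a>0$, let $h(a)=a^2/2+1/a$. The derivative $h'(a)=a-a^{-2}$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. Let $\varphi$ be its inverse.

Let $a=\varphi(\xi)$. Distinguishing the cases $a\ge1$ and $a\le1$, we find $\max(a,a^{-2})\le1+|\xi|$. Since $1/\varphi'(\xi)=1+2a^{-3}$ and $|\xi|\le\max(a,a^{-2})\le h(a)^2$, we obtain

$$\varphi(\xi)\le1+|\xi|,\qquad1\le\frac1{\varphi'(\xi)}\le3(1+|\xi|)^{3/2},\qquad h(\varphi(\xi))\ge|\xi|^{1/2}.\tag{8}$$

For $\theta\in E$, set

$$\xi_j=\langle\theta,u_j\rangle,\qquad a_j=\varphi(\xi_j),\qquad V=\sum_j\pi_jh(a_j).$$

The Jacobian matrix of $W$ is

$$J=\sum_j\pi_j\,\varphi'(\xi_j)\,u_ju_j^{\top}.$$

It is positive definite and bounded. Because $h'(a_j)=\xi_j$, we have $\nabla V=J\theta$.

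Let $\mu$ be the probability with density proportional to $e^{-dV}\det J$. The $u_j$ span $E$, so (8) shows that $V$ is at least a positive multiple of $|\theta|^{1/2}$. Hence $\mu$ is well defined and has moments of all orders.

*Step 2: a bound on $J^{-1}$.* Put $\ell_j=\langle u_j,J^{-1}u_j\rangle$. By (7) and the Cauchy–Schwarz inequality,

$$\frac{\ell_j}d=\sum_i\pi_i\langle u_j,u_i\rangle\langle u_i,J^{-1}u_j\rangle\le\Big(\sum_i\frac{\pi_i\langle u_j,u_i\rangle^2}{\varphi'(\xi_i)}\Big)^{1/2}\ell_j^{1/2}.$$

By (7) again, the numbers $\kappa_{ji}=d\,\pi_i\langle u_j,u_i\rangle^2$ sum to one over $i$. Using (8), we get

$$0<\ell_j\le3d\sum_i\kappa_{ji}\,(1+|\xi_i|)^{3/2}.\tag{9}$$

*Step 3: integration by parts.* Define $D_j\psi=\langle J^{-1}u_j,\nabla\psi\rangle$. Then

$$D_jV=\xi_j,\qquad D_j\xi_j=\ell_j,\qquad D_j(f\circ W)=(\partial_{u_j}f)\circ W,$$

the last equality holding almost everywhere when $f$ is Lipschitz. Since $J$ is a Jacobian matrix, the vector field $(\det J)J^{-1}u_j$ has zero divergence (Piola's identity). This field is also bounded. Consequently,

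$$\int D_j\psi\,d\mu=d\int\xi_j\,\psi\,d\mu\tag{10}$$

for every locally Lipschitz $\psi$ that grows at most polynomially together with its gradient. The boundary terms vanish because of the decay of $e^{-dV}$.

Taking $\psi=a_jf(W)$ proves (b), with

$$s_j=d\,\xi_j\,a_j-\varphi'(\xi_j)\,\ell_j.\tag{11}$$

*Step 4: moments.* Taking $\psi=1$ in (10) gives $\int\xi_j\,d\mu=0$. By Jensen's inequality,

$$\int a_j\,d\mu=\int a_j^{-2}\,d\mu\ge\Big(\int a_j\,d\mu\Big)^{-2},$$

so $\int a_j\,d\mu\ge1$.

Let $k\ge4$ be an even integer, and put $M=\max_j\|\xi_j\|_k$, which is finite. By (9) and Minkowski's inequality,

$$\|\ell_j\|_{k/2}\le3d(1+M)^{3/2}.$$

Taking $\psi=\xi_j^{k-1}$ in (10) and applying Hölder's inequality gives

$$d\,\|\xi_j\|_k^k=(k-1)\int\xi_j^{k-2}\ell_j\,d\mu\le(k-1)\,\|\xi_j\|_k^{k-2}\,\|\ell_j\|_{k/2}.$$

For an index $j$ attaining the maximum, this yields

$$M^2\le3(k-1)(1+M)^{3/2}.$$

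Thus $M$ is bounded in terms of $k$ alone. Finally, (8) and (11) give

$$\|a_j\|_k\le1+M,\qquad\|s_j\|_{k/2}\le d\,M(1+M)+3d(1+M)^{3/2}.$$

Since $k$ can be taken arbitrarily large, (a) follows. ∎

*Proof of Theorem 1.* Subtracting $v$ from $F$ and $G$, we suppose that $v=0$, so that $F\ge0$. Markov's inequality along a minimizing sequence of $F$ gives $\Pr(\inf G>t)\le(r/t)^q$.

For the lower deviation, take $(z_j)$ as in (5). Let $A_j$ be the event that $j$ is the first index with $G(z_j)<-t$. These events are disjoint and their union is $\{\inf G<-t\}$. It suffices to bound $\beta=\sum_{j\le N}\Pr(A_j)$ independently of $N$. We may suppose that $\beta>0$ and discard the indices with $\Pr(A_j)=0$.

Apply Proposition 3 of the Appendix to the vectors $(1,z_j)$ with weights $\Pr(A_j)/\beta$. It provides a subspace $E$ of dimension $d$ and a scalar product on $E$. From now on we keep only the indices with $(1,z_j)\in E$. If $A$ is the union of the corresponding events, then

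$$\Pr(A)\ge\frac{d}{p+1}\,\beta.\tag{12}$$

Moreover, the unit vectors $u_j$ obtained by normalizing $(1,z_j)$ in $E$ satisfy (7) with $\pi_j=\Pr(A_j\mid A)$.

Let $\mu$, $a_j$, $s_j$ and $W$ be given by Lemma 1. These objects depend on the law of $G$ but not on $\omega$. The map $W$ is open and takes its values in the cone $K$ generated by the $u_j$, hence in the interior of $K$ relative to $E$. We extend $\hat F$ and $\hat G$ from $K$ to Lipschitz functions on $E$. Put

$$\bar\tau=\sum_j\pi_j\,\tau(u_j)>0.$$

First consider $F$, and let $b_j=\int s_j\hat F(W)\,d\mu$. By Lemma 1(b) and Euler's identity,

$$\sum_j\pi_jb_j=\int\sum_j\pi_ja_j\,(\partial_{u_j}\hat F)(W)\,d\mu=\int\hat F(W)\,d\mu\ge0.\tag{13}$$

Next consider $G$, and fix $\omega\in A_j$. Then $\hat G(u_j)=\tau(u_j)G(z_j)<-t\,\tau(u_j)$. By Lemma 1 and the first relation in (6),

$$\int s_j\hat G(W)\,d\mu=\int a_j\,(\partial_{u_j}\hat G)(W)\,d\mu\le\hat G(u_j)\int a_j\,d\mu\le-t\,\tau(u_j).$$

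Let $\Delta(\omega)=\|(\hat F-\hat G)(W)\|_{L^q(\mu)}$. The exponent conjugate to $q$ is finite, so Hölder's inequality and Lemma 1(a) give

$$b_j+t\,\tau(u_j)\le\int s_j\,(\hat F-\hat G)(W)\,d\mu\le C_q\,d\,\Delta\qquad\text{on }A_j.$$

Averaging over $\omega\in A$ and using (13), we obtain

$$t\,\bar\tau\le C_q\,d\;\mathbf E(\Delta\mid A)\le C_q\,d\,\Big(\frac{\mathbf E\Delta^q}{\Pr(A)}\Big)^{1/q}.\tag{14}$$

For each $\theta$, the vector $W(\theta)$ equals $\tau(W(\theta))\,(1,x)$ for a nonrandom point $x\in\mathbf X$. Fubini's theorem, Hypothesis 2 and Minkowski's inequality therefore give

$$(\mathbf E\Delta^q)^{1/q}\le r\,\|\tau(W)\|_q\le r\sum_j\pi_j\,\tau(u_j)\,\|a_j\|_q\le C_q\,r\,\bar\tau.$$

Substituting in (14) and cancelling $\bar\tau$, we find $\Pr(A)\le(C_q\,d\,r/t)^q$. Since $d\le p+1$, (12) yields

$$\beta\le(p+1)\,d^{\,q-1}\Big(\frac{C_q\,r}{t}\Big)^q\le\Big(\frac{C_q\,(p+1)\,r}{t}\Big)^q.$$

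This proves the tail bound. Since $q>1$, integrating the minimum of this bound and $1$ over $t$ gives (4). ∎

*Proof of Proposition 1.* Let $\mathbf X$ be the closed ball of radius $p$ about the origin, let $F_0(x)=|x|^2/2$ and let $\rho=\sqrt{p^2+2p}\le p+1$. For $|z|=p$, define

$$G_z(x)=\sup_{|y-z|\ge\rho}\Big(\langle y,x\rangle-\frac{|y|^2}2\Big)=F_0(x)-\frac12\big(\rho-|x-z|\big)_+^2.$$

This function is convex and $G_z(z)=-p$.

Let $z$ be uniform on its sphere. Fix $x$, choose a unit vector $e$ of which $x$ is a multiple, and put $\zeta=\langle z/p,e\rangle$. Then $|x-z|\ge p\sqrt{1-\zeta^2}\ge p(1-\zeta^2)$, so that

$$0\le F_0(x)-G_z(x)\le\tfrac12(1+p\zeta^2)^2.$$

The integer moments of $p\zeta^2$ are at most those of a squared standard normal variable. Hence the right-hand side has mean at most $3$, and its $L^q$ norm is bounded independently of $p$.

(i) Take $G=G_z$ and $F=\mathbf EG_z$. Then $F_0-3\le F\le F_0$, so Hypothesis 2 holds and $v\ge-3$, while $\inf G\le-p$.

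(ii) The function $G_z$ may be observed under the pair $(F_0,G_z)$ with $z$ random. It may also be observed under the exact pair $(G_z,G_z)$ with $z$ fixed. The two optimal values differ by at least $p$, so every estimate errs by at least $p/2$ for one of them.

For decisions, the choice $y=-z/p$ shows that $G_z(x)\ge-|x|-1/2$. A decision with $|x|\ge\sqrt p$ has gap at least $p/2$ for $F_0$. A decision with $|x|<\sqrt p$ has gap at least $p-\sqrt p-1/2\ge p/2$ for $G_z$.

In both problems, either the rule fails for $F_0$ with probability at least $1/2$, or there is a $z$ for which it fails for $G_z$ with probability at least $1/2$.

(iii) Let $\mathbf X=[0,\infty)$, let $F(x)=x^2$, and let $Z$ satisfy $\Pr(Z>s)=s^{-2q}$ for $s\ge1$. Put $G(x)=\max(-Zx,\,6Zx-9Z^2)$ for $x\le3Z$, and $G(x)=x^2$ for $x>3Z$. This function is convex and $\inf G=-9Z^2/7$, which gives the stated tail. Furthermore, $0\le F(x)-G(x)\le4Zx\,\mathbf 1_{\{Z\ge x/3\}}$, whence

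$$\mathbf E|G(x)-F(x)|^q\le2(4x)^q\max(1,x/3)^{-q}\le2\cdot12^q.\qquad∎$$

*Proof of Theorem 2.* Suppose that $v=0$, and write $|S|$ for the volume of a set $S$. By Theorem 1, $|\inf G|\le\eta/2$ outside an event of probability at most $C_q(pr/\eta)^q$. When this inequality holds, the level $\inf G+U\eta$ lies in $[\eta/2,5\eta/2]$, and its conditional density given $G$ is at most $1/\eta$. It is therefore enough to prove the bound for the centroid of $B=\{G\le t\}$, for each fixed $t$ in this interval.

Define

$$A=\Big\{F\le t\Big(1+\frac1{8p}\Big)\Big\},\qquad A^-=\Big\{F\le t\Big(1-\frac1{8p}\Big)\Big\}.$$

Since $F\le3\eta$ on $A$, it suffices to show that the centroid of $B$ lies in $A$. Contracting $A$ towards near-minimizers of $F$ gives $|A^-|\ge(1-\frac1{4p})^p|A|\ge\frac34|A|$.

Choose affine coordinates in which the uniform law on $A$ has mean zero and identity covariance. Put $A^+=(1+1/p)A$, so that $|A^+|\le e|A|$. By Proposition 4(i), $A^+$ contains the open $1/p$-neighbourhood of $A$.

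Let $\varepsilon=(16pr/\eta)^q$. By Hypothesis 2, a given point of $A^-$ lies outside $B$ with probability at most $\varepsilon$. Likewise, a given point outside $A$ lies in $B$ with probability at most $\varepsilon$. Put $L=p\sqrt{\log(p+1)}$, and let $c>0$ be a small absolute constant. By Fubini's theorem and Markov's inequality, outside an event of probability at most $4\varepsilon+e\varepsilon L/c$ we have

$$|A\cap B|\ge\frac{|A|}2,\qquad|B\cap(A^+\setminus A)|\le\frac{c\,|A|}L.\tag{15}$$

Assume (15). Choose $\lambda\ge1$ such that $B'=B\cap\lambda A$ has volume $\min(|B|,2|A\cap B|)$. For a unit vector $u$, Chebyshev's inequality shows that the slab $\{|\langle u,x\rangle|\le2\}$ misses at most a quarter of $A$. It thus contains at least half of $A\cap B$, and at least a quarter of $B'$. The marginal density of the uniform law on $B'$ in the direction $u$ is log-concave, and its supremum is at least $1/16$. By Proposition 4(ii), its standard deviation is at most $16$.

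The function $f=\min(1,p\operatorname{dist}(\cdot,A))$ vanishes on at least half of $B'$ and equals $1$ outside $A^+$. Almost everywhere, $|\nabla f|\le p\,\mathbf 1_{A^+\setminus A}$. Proposition 4(iii) and (15) give

$$|B'\setminus A|\le(1+CL)\,|B\cap(A^+\setminus A)|<\frac{|A\cap B|}3$$

if $c$ is small enough. Hence $|B'|<2|A\cap B|$, which forces $|B'|=|B|$. It follows that $|B\setminus A|<|B|/3$.

If the centroid of $B$ were outside $A$, some closed half-space containing it would miss the interior of $A$. This contradicts Proposition 4(iv), since $1/3<1/e$. ∎

*Proof of Proposition 2.* For any nonempty $I$, the sets

$$\{G_i<t_I\}\cup\{x\in\mathbf X:G_i(x)\le t_I,\ |x|<|x_I|\},\qquad i\in I,$$

are convex and have empty intersection. By Helly's theorem, the same is true for a subfamily indexed by some $S\subset I$ with $|S|\le p+1$. It follows that $t_S=t_I$ and $x_S=x_I$.

Fix $x^*$ with $F(x^*)\le v+r$, and put $x_\emptyset=x^*$. Call an index $i$ *wrong at* $x$ if $|G_i(x)-F(x)|>9r$. For fixed $x$, this has probability at most $1/9$. For fixed $S$, condition on $(G_i)_{i\in S}$ and apply Hoeffding's inequality. The probability that at least $m/4$ indices outside $S$ are wrong at $x_S$ is at most $e^{-m/26}$.

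There are at most $(em/(p+1))^{p+1}$ sets $S$ with $|S|\le p+1$. If $C$ is large enough, then with probability at least $1-\delta$ none of these events occurs. Assume that this is so.

More than half of the indices then satisfy $G_i(x^*)\le v+10r$, so the selected set $I$ has $t_I\le v+10r$. For the corresponding $S$, the set $I\setminus S$ has at least $m/4$ elements. It therefore contains an index $i$ that is not wrong at $x_S=x_I$, and

$$F(x_I)\le G_i(x_I)+9r\le t_I+9r\le v+19r.\qquad∎$$

*Proof of Corollary 1.* The first assertion is (4) with $q=2$.

For the second, fix $x$ and an integer $k\ge1$. Each interval $\{1,\dots,n\}$ with $n\le2^k$ is a disjoint union of dyadic blocks of distinct lengths. There are $2^{k-j}$ blocks of length $2^j$, so Hypothesis 2' gives

$$\Big(\mathbf E\max_{n\le2^k}n^2\big(G_n(x)-F(x)\big)^2\Big)^{1/2}\le\sum_{j=0}^k\sigma\big(2^{k-j}2^{j\alpha}\big)^{1/2}\le(k+1)\,\sigma\,2^{k\alpha/2}.$$

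Let $\nu$ be the first index in $(2^{k-1},2^k]$ that maximizes $|v_n-v|$. The random convex function $G_\nu$ satisfies Hypothesis 2 with $q=2$ and $r=2(k+1)\sigma2^{k(\alpha/2-1)}$. For every $\varepsilon>0$, Theorem 1 gives

$$\Pr\Big(\max_{2^{k-1}<n\le2^k}|v_n-v|>\varepsilon\,k^\gamma\,2^{k(\alpha/2-1)}\Big)\le C\,p^2\sigma^2\varepsilon^{-2}k^{2-2\gamma}.$$

The right-hand side is summable for $\gamma>3/2$, and the Borel–Cantelli lemma completes the proof. ∎

## A Some Results from Convex Geometry

The first result is the existence of a radial isotropic position, known from the work of Tyler [22], Barthe [2] and Forster [8]. We include a proof of the form used above.

**Proposition 3.** *Let $y_1,\dots,y_N$ be nonzero vectors of $\mathbb R^{p+1}$, carrying positive weights with sum one. There are a subspace $E$ of dimension $d\ge1$ and total weight at least $d/(p+1)$, and a scalar product on $E$, such that the vectors $u_j=y_j/\|y_j\|$ with $y_j\in E$ satisfy (7) for the conditional weights $\pi_j$.*

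*Proof.* Among the nonzero subspaces that maximize the ratio of weight to dimension, let $E$ have the least dimension. Its weight is at least $d/(p+1)$. Every nonzero proper subspace $E'\subset E$ has conditional weight $\pi(E')<\dim E'/d$.

Consider $\Phi(Q)=\sum_j\pi_j\log\langle Qy_j,y_j\rangle$ on the positive definite operators on $E$ with determinant one. Take a sequence of such operators whose eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ satisfy $\lambda_1/\lambda_d\to\infty$. Along a subsequence, the eigenvectors converge to an orthonormal basis $e_1,\dots,e_d$. Put $E_k=\operatorname{span}(e_{k+1},\dots,e_d)$. If $y_j\notin E_k$, then $\log\langle Qy_j,y_j\rangle\ge\log\lambda_k-O(1)$. Summation by parts, together with $\sum_k\log\lambda_k=0$, gives

$$\Phi(Q)\ge\sum_{k=1}^{d-1}\Big(\frac{d-k}d-\pi(E_k)\Big)\log\frac{\lambda_k}{\lambda_{k+1}}-O(1)\longrightarrow\infty.$$

Hence $\Phi$ attains its minimum. At a minimizer $Q$, the operator $\sum_j\pi_jy_jy_j^\top/\langle Qy_j,y_j\rangle$ is a multiple of $Q^{-1}$. Multiplying by $Q$ and taking traces shows that the multiple is $1/d$. This is (7) for the scalar product $\langle Q\,\cdot,\cdot\rangle$. ∎

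The remaining facts are used only for Theorem 2.

**Proposition 4.** *Let $\lambda$ be the uniform law on a bounded convex set $A\subset\mathbb R^p$ with nonempty interior.*

- *(i) ([13]) If $\lambda$ has mean zero and identity covariance, then $A$ contains the unit ball.*
- *(ii) ([18]) A log-concave probability density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$.*
- *(iii) ([15]) If all one-dimensional marginals of $\lambda$ have standard deviation at most $\sigma$, then every Lipschitz function $f$ with median zero satisfies*
$$\int|f|\,d\lambda\le C\sigma\sqrt{\log(p+1)}\int|\nabla f|\,d\lambda.$$
- *(iv) ([9]) Every closed half-space containing the centroid of $A$ has $\lambda$-measure at least $1/e$.*

## References

1. A. Bakhtiari, T. Lattimore, and Cs. Szepesvári. Thompson sampling for bandit convex optimisation. In *Conference on Learning Theory*, 2025.
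2. F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 134:335–361, 1998.
3. S. Bubeck and R. Eldan. Exploratory distributions for convex functions. *Math. Stat. Learn.*, 1:73–100, 2018.
4. M.C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *J. Optim. Theory Appl.*, 148:257–280, 2011.
5. C. Choirat, C. Hess, and R. Seri. Approximation of stochastic programming problems. In *Monte Carlo and Quasi-Monte Carlo Methods 2004*. Springer, Berlin, 2006.
6. E.A. Feinberg, P.O. Kasyanov, and J.O. Royset. Epi-convergence of expectation functions under varying measures and integrands. *J. Convex Anal.*, 30:917–936, 2023.
7. V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In *Advances in Neural Information Processing Systems 29*, 2016.
8. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65:612–625, 2002.
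9. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10:1257–1261, 1960.
10. V. Guigues, A. Juditsky, and A. Nemirovski. Non-asymptotic confidence bounds for the optimal value of a stochastic program. *Optim. Methods Softw.*, 32:1033–1058, 2017.
11. H. Heitsch, H. Leövey, and W. Römisch. Are quasi-Monte Carlo algorithms efficient for two-stage stochastic programs? *Comput. Optim. Appl.*, 65:567–603, 2016.
12. T. Homem-de-Mello. On rates of convergence for stochastic optimization problems under non-independent and identically distributed sampling. *SIAM J. Optim.*, 19:524–551, 2008.
13. R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 13:541–559, 1995.
14. A.J. King and R.J.-B. Wets. Epi-consistency of convex stochastic programs. *Stochastics Stochastics Rep.*, 34:83–92, 1991.
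15. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, Paper No. 4, 2023.
16. T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. *Math. Stat. Learn.*, 2:311–334, 2020.
17. H. Liu and J. Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664, 2024.
18. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30:307–358, 2007.
19. O. Melnikov and J. Milz. Randomized quasi-Monte Carlo methods for risk-averse stochastic optimization. arXiv:2408.02842, 2024.
20. A.B. Owen. Scrambled net variance for integrals of smooth functions. *Ann. Statist.*, 25:1541–1562, 1997.
21. A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on stochastic programming: modeling and theory*. SIAM, Philadelphia, 2009.
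22. D.E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 15:234–251, 1987.
23. B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36:299–303, 1965.
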